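\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}

\title{Tight Convergence Rates for Hybrid Primal-Dual\\ Federated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study FedHybrid, the primal-dual method of Niu and Wei in which each client of a
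federated network takes either gradient-type or Newton-type steps. Its known guarantee
is of order $\kappa^2$ rounds, where $\kappa$ is the condition number, and does not
improve when more clients use Newton-type steps. We first reduce the global bound to
order $\kappa$, for the same algorithm under the same assumption. We then show that if a
fraction $\theta$ of the clients take gradient-type steps, order
$\sqrt\kappa+\theta\kappa$ rounds suffice. This holds globally when the Newton-type
clients have quadratic objectives, and locally in general. Both rates have matching lower
bounds: up to constants when clients of one type share their stepsizes, and up to
logarithms for arbitrary constant stepsizes. Finally, a local residual test makes the
second rate global, and local momentum at the first-order clients gives the optimal
order $\sqrt\kappa$ for every mix of clients. Neither change adds communication.
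\end{abstract}

\section{Introduction}

In federated optimization, $n$ clients communicate with a server in order to minimize
$\sum_{i=1}^n f_i(\omega)$, where $f_i:\RR^d\to\RR$ is known only to client $i$. Giving
the server a copy $x_0$ of the variable and client $i$ a copy $x_i$ leads to the
\emph{consensus problem}
\begin{equation}\label{prob}
\min_{x_0,\dots,x_n}\ f(x)=\sum_{i=1}^n f_i(x_i)
\quad\text{s.t. } x_i=x_0 \text{ for all } i\in[n],
\end{equation}
where $x=(x_1,\dots,x_n)$. Some clients can afford to solve a linear system with their
Hessian in every round, while others can only evaluate a gradient. Niu and Wei
\cite{NW21} designed \emph{FedHybrid} for this situation and proved that it converges
linearly for every assignment of the two update types.

Their theorem leaves two questions. First, it guarantees accuracy $\epsilon$ only after
order $\kappa^2\log(1/\epsilon)$ rounds, which is more than gradient descent needs.
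Second, as they observe in their conclusion, it does not explain the speedup that their
experiments show when Newton-type clients are added. We answer both.
Table~\ref{tab} summarizes the rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Setting & Rounds & Reference\\
\midrule
FedHybrid, DISH & global & $O(\kappa^2)$ & \cite{NW21,NW22a}\\
Gradient and proximal agents & global & $O(\kappa)$ for any $\theta>0$ & \cite{MDM}\\
\midrule
FedHybrid & global & $\Theta(\kappa)$ & Theorems \ref{thm:global}, \ref{thm:lower}\\
FedHybrid & quadratic, or local & $\Theta(\sqrt\kappa+\theta\kappa)$
 & Theorems \ref{thm:fast}, \ref{thm:lower}\\
FedHybrid+ & global & $O(\sqrt\kappa+\theta\kappa)$ & Theorem \ref{thm:fast}\\
FedHybrid+ with momentum & global & $O(\sqrt\kappa)$ & Theorem \ref{thm:fast}\\
\bottomrule
\end{tabular}
\caption{Guarantees for hybrid methods, omitting logarithmic factors and, for DISH,
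the dependence on the graph. Here $\theta$ is the fraction of first-order clients.}
\label{tab}
\end{table}

\noindent\textbf{Contributions.} There are three. First, we enlarge the stepsize region
of \cite{NW21} and improve its rate by a factor of order $\kappa$, keeping the
algorithm, the assumption and the performance metric. The same gain holds for the later
method DISH on general graphs. Second, we prove a rate in which only the plain
gradient-type clients contribute a term linear in the condition number, each with weight
$1/n$. A variant, FedHybrid+, attains this rate globally and can remove the linear term.
Third, we prove that both rates for FedHybrid are tight. In particular, under the
assumption of \cite{NW21} alone, no uniform global bound for the unmodified method with
constant stepsizes can gain more than logarithmic factors from Newton-type clients.

\medskip
\noindent\textbf{Related Work.} The closest work is \cite{NW21}; our comparisons refer to
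its arXiv text of June 2021. DISH \cite{NW22a,NW22b} extends it to general graphs and
time-varying scaling matrices, and the bound in \cite[Theorem~7]{NW22a} is again of
order $\kappa^2$. HIPPO \cite{LVF} is an asynchronous hybrid method based on ADMM. Its
authors prove linear convergence and argue that Newton agents improve the asymptotic
rate, but give neither the order of the improvement nor a lower bound. Maggiar, Dicker
and Mahoney \cite{MDM} combine gradient agents with agents that solve local subproblems
exactly. Their bound (Theorem~4.11 there) is of order $\kappa$ as soon as one gradient
agent has condition number $\kappa$. They explore acceleration numerically and list it
as future work.

More is known when all clients do the same thing. Primal-dual gradient methods with
fixed scalar stepsizes need order $\kappa$ rounds \cite{AS20}, and splitting methods with
proximal steps need order $\sqrt\kappa$ \cite{PW}. Rates that add a linear term to a
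square-root term also occur in primal-dual splitting with one explicit smooth part
\cite{CP}. These analyses do not cover FedHybrid, whose primal and dual steps are
simultaneous and scaled by local Hessians. Arjevani and Shamir \cite[Theorem~1]{AS15}
show that, for even $n$ and large $d$, $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are
necessary in a span model that allows local Hessians, their inverses and exact local
minimization. Accelerated gradient descent at the server attains that bound. Thus
$\sqrt\kappa$ is not a new complexity for Problem~\eqref{prob}; our results determine
when the hybrid framework reaches it.

Our proofs borrow several ideas. The reduced Lagrangian and the metric $\Delta^k$ come
from \cite{NW21}. We use Bregman steps under relative smoothness \cite{BBT};
agent-dependent Bregman terms also appear in \cite{MDM}. Treating the agents and their
interconnection separately is the dissipativity approach, applied to heterogeneous
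algorithms in \cite{JS,KEMD}. The momentum rule is a three-sequence form of Nesterov's
method \cite{Nes,AT}, used inside primal-dual schemes in \cite{CLO,KSR}. The residual
test is that of inexact Newton methods \cite{DES}.

\medskip
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and
$\norm{u}_A^2=u^\top Au$. The matrices $Z=\frac1n\mathbf 1\mathbf 1^\top\otimes I_d$ and
$M=I-Z$ are complementary orthogonal projections. The Bregman divergence of $\varphi$ is
$\cB_\varphi(u,u')=\varphi(u)-\varphi(u')-\ip{\nabla\varphi(u')}{u-u'}$. When the
iteration index is dropped, a superscript $+$ marks the next iterate and $\delta=x^+-x$.

\section{Preliminaries}

We work throughout under the assumption of \cite{NW21}.

\begin{assumption}\label{ass}
Each $f_i$ is of class $C^2$ and satisfies
$m_iI\preceq\nabla^2f_i\preceq\ell_iI$ on $\RR^d$, where $0<m_i\le\ell_i$.
\end{assumption}

Put $m=\min_i m_i$, $\ell=\max_i\ell_i$ and $\kappa=\ell/m$. We will use the following
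standard fact \cite[Theorem~2.1.5]{Nes}: if $\Lambda\succ0$ is a fixed matrix and
$0\preceq\nabla^2\varphi\preceq\Lambda$ everywhere, then
\begin{equation}\label{eq:coco}
\cB_\varphi(u,u')\ge\tfrac12\norm{\nabla\varphi(u)-\nabla\varphi(u')}^2_{\Lambda^{-1}}.
\end{equation}

\noindent\textbf{Dual Problem.} Fix a penalty $\mu>0$, and let $\lambda_i$ be the
multiplier of the $i$th constraint. The server always sets
$x_0=\frac1n\sum_i(x_i-\lambda_i/\mu)$, including at initialization. Client $i$ can then
compute the $i$th blocks of
\begin{equation}\label{eq:ryv}
r=\mathbf 1\otimes x_0-x=-Mx-Z\lambda/\mu,\qquad
y=\lambda+\mu r=M(\lambda-\mu x),\qquad v=\nabla f(x)-y.
\end{equation}
With this $x_0$, the augmented Lagrangian of \eqref{prob} reduces to
\begin{equation}\label{eq:L}
L(x,\lambda)=f(x)+\ip{\lambda}{r}+\frac\mu2\norm r^2
=f(x)-\lambda^\top Mx+\frac\mu2x^\top Mx-\frac1{2\mu}\lambda^\top Z\lambda .
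\end{equation}
Thus $\nabla_xL=v$ and $\nabla_\lambda L=r$. The function $L$ is concave in $\lambda$,
and it is $m$-strongly convex and $(\ell+\mu)$-smooth in $x$. Let $x^*(\lambda)$
minimize $L(\cdot,\lambda)$, and let $g(\lambda)=L(x^*(\lambda),\lambda)$ be the dual
function. If $\omega^*$ minimizes $\sum_if_i$, the saddle point of $L$ is
$x^*=\mathbf 1\otimes\omega^*$, $\lambda^*=\nabla f(x^*)$. It satisfies
$Mx^*=Z\lambda^*=0$.

\begin{lemma}[\cite{NW21}]\label{lem:dual}
We have $\nabla g(\lambda)=-Mx^*(\lambda)-Z\lambda/\mu$ and
$(\ell+\mu)^{-1}I\preceq-\nabla^2g\preceq\mu^{-1}I$.
\end{lemma}

\section{Algorithm}

We recall FedHybrid, interpret its two primal updates in a common way, and use this
interpretation to define FedHybrid+.

\subsection{Gradient-type and Newton-type Updates}

Partition $[n]$ into gradient-type clients $J_1$ and Newton-type clients $J_2$. Let
$D_i^k=I$ for $i\in J_1$ and $D_i^k=\nabla^2f_i(x_i^k)+\mu I$ for $i\in J_2$. Given
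stepsizes $a_i,b_i>0$, FedHybrid \cite{NW21} is the iteration
\begin{equation}\label{eq:fh}
x^{k+1}=x^k-P^kv^k,\qquad \lambda^{k+1}=\lambda^k+Q^kr^k,
\end{equation}
where $P^k=\diag\{a_i(D_i^k)^{-1}\}$ and $Q^k=\diag\{b_iD_i^k\}$.

\subsection{Both Updates as Mirror Steps}

Define $\phi_i=\frac{\ell_i+\mu}2\norm\cdot^2$ for $i\in J_1$ and
$\phi_i=f_i+\frac\mu2\norm\cdot^2$ for $i\in J_2$. The \emph{mirror step} of client $i$
moves to the unique zero of
\begin{equation}\label{eq:mirror}
\res_i^k(u)=\nabla\phi_i(u)-\nabla\phi_i(x_i^k)+\tfrac12v_i^k .
\end{equation}
For $i\in J_1$ this is the update \eqref{eq:fh} with $a_i=1/(2(\ell_i+\mu))$. For
$i\in J_2$, the update \eqref{eq:fh} with $a_i=1/2$ is one Newton iteration from $x_i^k$
for the equation $\res_i^k(u)=0$. It equals the mirror step when $f_i$ is quadratic.

\subsection{FedHybrid+ to Obtain a Global Speedup}

Algorithm~\ref{alg} changes the local computations in three ways. Newton-type clients
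check that their step nearly solves the mirror equation. First-order clients may use
momentum; those that do form a third set $J_3$, so that $J_1,J_2,J_3$ partition $[n]$.
All dual steps are of gradient type. The server and the messages are those of FedHybrid.
For both methods, define
\begin{equation}\label{eq:K}
K=1+\frac\ell\mu+\frac\mu m+\frac1{nm}\sum_{i\in J_1}\ell_i .
\end{equation}
Note that $K\ge3$.

\begin{algorithm}[ht]
\caption{FedHybrid+}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0,\lambda^0,\mu$. Set $\eta=(15K)^{-3}$. For $i\in J_3$, set
$z_i^0=x_i^0$, $\tau_i=\frac{\mu}{\ell_i+\mu}$, $\nu_i=3(m_i+\mu)$.
\For{$k=0,1,\dots$}
\State The server broadcasts $x_0^k=\frac1n\sum_i(x_i^k-\lambda_i^k/\mu)$.
\For{$i\in J_1$}\Comment{gradient}
\State $x_i^{k+1}=x_i^k-v_i^k/(2(\ell_i+\mu))$
\EndFor
\For{$i\in J_2$}\Comment{Newton}
\State $x_i^{k+1}=x_i^k-\frac12(\nabla^2f_i(x_i^k)+\mu I)^{-1}v_i^k$
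\If{$\norm{\res_i^k(x_i^{k+1})}>\eta\norm{v_i^k}$}
\State replace $x_i^{k+1}$ by any $u$ with $\norm{\res_i^k(u)}\le\eta\norm{v_i^k}$
\label{line:fix}
\EndIf
\EndFor
\For{$i\in J_3$}\Comment{momentum}
\State $w_i^k=(1-\tau_i)z_i^k+\tau_ix_i^k$
\State $x_i^{k+1}=x_i^k-\big(\nabla f_i(w_i^k)+m_i(x_i^k-w_i^k)-y_i^k\big)/\nu_i$
\State $z_i^{k+1}=(1-\tau_i)z_i^k+\tau_ix_i^{k+1}$
\EndFor
\State Each client sets $\lambda_i^{k+1}=\lambda_i^k+\frac\mu4r_i^k$ and uploads
$x_i^{k+1},\lambda_i^{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

A client in $J_1\cup J_3$ evaluates one gradient per round. A successful residual test
uses only the gradient needed in the next round. If the test fails, Line~\ref{line:fix}
can be carried out by $O(K\log K)$ local gradient steps from $x_i^k$, because $\res_i^k$
is the gradient of a strongly convex function with condition number at most $K$.

\section{Convergence Analysis}

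Section~\ref{sec:global} strengthens the theorem of \cite{NW21}.
Section~\ref{sec:fast} quantifies the effect of Newton-type clients, and
Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:sketch} states the
lemmas behind these results; complete proofs are in the appendices.

\medskip
\noindent\textbf{Performance Metric.} As in \cite{NW21}, let
\[
\Delta_\lambda^k=g(\lambda^*)-g(\lambda^k),\qquad
\Delta_x^k=L(x^k,\lambda^k)-g(\lambda^k),\qquad
\Delta^k=13\Delta_\lambda^k+\Delta_x^k .
\]
We also use the distance to the saddle point,
$E_k=\big(\mu\norm{x^k-x^*}^2+\mu^{-1}\norm{\lambda^k-\lambda^*}^2\big)^{1/2}$.

\subsection{Global Convergence of FedHybrid}\label{sec:global}

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass} hold and let $\mu,\underline\alpha,\underline\beta>0$. Suppose
that $P^k,Q^k$ in \eqref{eq:fh} are any symmetric matrices with
\begin{equation}\label{eq:steps}
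\underline\alpha I\preceq P^k\preceq\frac{I}{2(\ell+\mu)},\qquad
\underline\beta I\preceq Q^k\preceq
\min\Big\{\frac\mu2,\ \frac{\underline\alpha\,m(m+\mu)}{21}\Big\}I .
\end{equation}
Then $\Delta^{k+1}\le(1-\rho)\Delta^k$ for all $k$, where
$\rho=\min\{\underline\beta/(\ell+\mu),\,2m\underline\alpha/3\}$. In particular,
FedHybrid has $\rho=1/(672\kappa)$ for every partition $J_1,J_2$ if $\mu=\ell$ and
\[
(a_i,b_i)=\Big(\frac1{4\ell},\frac m{168}\Big)\ \text{ for }i\in J_1,\qquad
(a_i,b_i)=\Big(\frac14,\frac m{336\ell}\Big)\ \text{ for }i\in J_2 .
\]
\end{theorem}

\begin{remark}
The stepsize conditions of \cite{NW21} imply $P^k\preceq I/(2\ell+22\mu/9)$ and
$Q^k\preceq\min\{\mu/9,\underline\alpha m^2/21\}I$, hence \eqref{eq:steps}. The rate
proved there is $\min\{3\underline\beta/(13(\ell+\mu)),m\underline\alpha/2\}$, which is
at most $1/(182\kappa^2)$ for all admissible parameters.\footnote{The statement in
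\cite{NW21} prints $m+\mu$ where its proof obtains $\ell+\mu$. The latter is needed. For
two gradient-type clients with $f_i(\omega)=\ell\omega^2/2$ and common admissible
stepsizes $a,b$, the iteration has an eigenvalue $1-s$ with $s^2-a(\ell+\mu)s+ab=0$ and
$0<s\le2b/(\ell+\mu)$.} Since $P^k,Q^k$ are arbitrary, Theorem~\ref{thm:global} also
allows clients to change their type between rounds.
\end{remark}

On a general graph, DISH \cite{NW22a} performs \eqref{eq:fh} with $v,r$ the partial
gradients of $f(x)+\lambda^\top Wx+\frac\mu2x^\top Wx$, where $0\preceq W\preceq2I$ has
the consensus vectors as its kernel. Its analysis requires
$Q^k\preceq(\underline\alpha m^2/60)I$. For $\mu=\ell$, the next result allows a dual
step, and gives a rate, larger by a factor of order $\kappa$.

\begin{corollary}\label{cor:dish}
Define $g$ and $\Delta^k$ from the Lagrangian of DISH, and let $p>0$ satisfy
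$\norm{\nabla g}^2\ge2p(\max g-g)$. If
$\underline\alpha I\preceq P^k\preceq I/(2\ell+4\mu)$ and
$\underline\beta I\preceq Q^k\preceq\min\{\mu/4,\underline\alpha m(m+2\mu)/84\}I$, then
$\Delta^{k+1}\le(1-\min\{p\underline\beta,2m\underline\alpha/3\})\Delta^k$.
\end{corollary}

\subsection{Speedup from Newton-type Clients}\label{sec:fast}

We now use the following stepsizes, which depend only on $\mu$ and local constants:
\begin{equation}\label{eq:fast}
(a_i,b_i)=\Big(\frac1{2(\ell_i+\mu)},\frac\mu4\Big)\ \text{ for }i\in J_1,\qquad
(a_i,b_i)=\Big(\frac12,\frac\mu{4(\ell_i+\mu)}\Big)\ \text{ for }i\in J_2 .
\end{equation}

\begin{theorem}\label{thm:fast}
Let Assumption~\ref{ass} hold, let $\mu>0$, and define $K$ by \eqref{eq:K}. The bound
\begin{equation}\label{eq:rate}
E_k\le2K\Big(1-\frac1{200K}\Big)^kE_0\qquad\text{for all }k\ge0
\end{equation}
holds in each of the following cases.
\begin{itemize}
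\item[(a)] FedHybrid with stepsizes \eqref{eq:fast}, from every initial point, if $f_i$
is quadratic for all $i\in J_2$.
\item[(b)] FedHybrid with stepsizes \eqref{eq:fast}, from every initial point in some
neighborhood of $(x^*,\lambda^*)$.
\item[(c)] FedHybrid+, from every initial point. Moreover, Line~\ref{line:fix} is
executed in only finitely many rounds.
\end{itemize}
\end{theorem}

\begin{remark}
With $\mu=\sqrt{m\ell}$, we have $E_k\le\epsilon E_0$ after
\[
O\Big(\Big(\sqrt\kappa+\frac1{nm}\sum_{i\in J_1}\ell_i\Big)\log\frac{2\kappa}\epsilon\Big)
\]
rounds. The second term is at most $\kappa|J_1|/n$. Moving client $i$ from $J_1$ to
$J_2$ reduces it by $\ell_i/(nm)$, so the bound favors giving Newton-type steps to the
clients with the largest $\ell_i$. In cases (a) and (b), the unmodified FedHybrid
reaches the optimal order $\sqrt\kappa$ of \cite{AS15} once $|J_1|\le n/\sqrt\kappa$. If
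every first-order client joins $J_3$, then FedHybrid+ reaches this order globally,
whatever the number of Newton-type clients.
\end{remark}

\subsection{Lower Bounds for FedHybrid}\label{sec:lower}

Let $n\ge2$ and $d=1$, and let $m_i=m$ and $\ell_i=\ell$ for all $i$. Put
$K_\theta=1+\ell/\mu+\mu/m+\theta\kappa$, so that $K=K_\theta$ for $\theta=|J_1|/n$.

\begin{theorem}\label{thm:lower}
Fix any partition $J_1,J_2$, any $\mu>0$ and any stepsizes $a_i,b_i>0$. Let $n_0$ be the
number of distinct triples $(\text{type of }i,a_i,b_i)$. Suppose that, for some $C\ge1$
and $\rho\in(0,1)$, FedHybrid satisfies $E_k\le C(1-\rho)^kE_0$ for all $k$, all initial
points and all problems in a class $\mathcal F$. Then
\[
\frac1\rho\ge\frac{K_\theta}{18\,\Gamma^2},\qquad
\Gamma=\min\{2n_0+2,\ 90\log(2CK_\theta)\},
\]
in each of the following cases.
\begin{itemize}
\item[(a)] $\mathcal F$ consists of the quadratic problems satisfying
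Assumption~\ref{ass}, and $\theta=|J_1|/n$.
\item[(b)] $\mathcal F$ consists of all problems satisfying Assumption~\ref{ass}, and
$\theta=1$, regardless of $J_1$.
\end{itemize}
\end{theorem}

\begin{remark}
If clients of the same type use the same stepsizes, then $\Gamma\le6$. Part (a) then
matches the rate in Theorem~\ref{thm:fast} up to an absolute constant, for every $\mu$,
$n$ and $|J_1|$. Part (b) matches the rate of order $1/\kappa$ in
Theorem~\ref{thm:global}. For fully personalized stepsizes the same conclusions hold up
to a squared logarithm. Part (b) also shows that Theorem~\ref{thm:fast}(b) cannot be made
global without changing the algorithm.
\end{remark}

\subsection{Proof Sketch}\label{sec:sketch}

Theorem~\ref{thm:global} follows the plan of \cite{NW21} with one sharper estimate. The
error in the dual gradient involves only the disagreement between clients, and in that
direction the penalty adds curvature.

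\begin{lemma}\label{lem:track}
For all $(x,\lambda)$, we have $\norm{r-\nabla g(\lambda)}^2\le\norm v^2/(m(m+\mu))$.
\end{lemma}

The dual steps in \eqref{eq:fast} are too large for that plan, so
Theorem~\ref{thm:fast} uses a different Lyapunov function. We first normalize. Replace
$f_i(u)$ by $f_i(\omega^*+u)-f_i(\omega^*)-\ip{\lambda_i^*}u$, subtract $\omega^*$ from
all primal variables, and subtract $\lambda^*$ from $\lambda$. Since
$Mx^*=Z\lambda^*=0$, this preserves $r$, $v$ and all update rules. Hence, for
Theorem~\ref{thm:fast} and Lemmas~\ref{lem:net}--\ref{lem:contract}, we assume
\[
x^*=0,\qquad\lambda^*=0,\qquad f_i(0)=0,\qquad\nabla f_i(0)=0 .
\]
Let $\Lambda_i=(\ell_i+\mu)I$. For $i\in J_2$ with $f_i$ quadratic, we also allow
$\Lambda_i=\nabla^2f_i+\mu I$. Put $\Lambda=\diag\{\Lambda_i\}$ and
$Q=\diag\{\mu\Lambda_i/(4(\ell_i+\mu))\}$. Then
\begin{equation}\label{eq:Q}
\Lambda\succeq\mu I,\qquad \frac{\Lambda}{4K}\preceq Q\preceq\frac\mu4I .
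\end{equation}
In the \emph{exact iteration}, clients in $J_1\cup J_2$ take the mirror step, clients in
$J_3$ take the momentum step, and $\lambda^+=\lambda+Qr$. We analyze it in three steps.

\medskip
\noindent\textbf{Step 1.} We bound the effect of the server and the dual update, without
reference to the objectives. Let
$\cN=\frac12\norm\lambda^2_{Q^{-1}}+\ip\lambda r+\frac\mu2\norm r^2$.

\begin{lemma}\label{lem:net}
We have $\mu^{-1}\norm\lambda^2\le\cN\le\frac58\norm\lambda_{Q^{-1}}^2+\mu\norm r^2$. If
$\lambda^+=\lambda+Qr$ and $x^+$ is arbitrary, then
\[
\cN^+-\cN\le-\ip y{x^+}+\tfrac58\mu\norm\delta^2-\tfrac12\mu\norm r^2 .
\]
\end{lemma}

\noindent\textbf{Step 2.} We show that every type of client cancels its share of the
first two terms. With $h_i=f_i-\frac{m_i}2\norm\cdot^2$, let
\[
S_i=\begin{cases}
2\cB_{\phi_i}(0,x_i)+f_i(x_i), & i\in J_1\cup J_2,\\[2pt]
\frac12(\nu_i+m_i)\norm{x_i}^2+h_i(z_i)/\tau_i, & i\in J_3 .
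\end{cases}
\]

\begin{lemma}\label{lem:client}
For one step of the exact iteration from any state, there are numbers
$R_i\ge m\norm{x_i}^2$ such that
\begin{gather*}
S_i^+-S_i\le\ip{y_i}{x_i^+}-\tfrac58\mu\norm{\delta_i}^2-R_i,\qquad
\norm{y_i}^2_{\Lambda_i^{-1}}\le27R_i,\\
\mu\norm{x_i}^2\le S_i\le2KR_i+\mathbf 1_{\{i\in J_1\}}\,\ell_i\norm{x_i}^2 .
\end{gather*}
\end{lemma}

\noindent\textbf{Step 3.} We add these inequalities. The extra terms
$\ell_i\norm{x_i}^2$ occur only for $i\in J_1$, and near consensus each $\norm{x_i}^2$ is
about $\norm x^2/n$. This produces the last term of \eqref{eq:K}.

\begin{lemma}\label{lem:contract}
Let $V=\cN+\sum_iS_i$ and $E^2=\mu\norm x^2+\mu^{-1}\norm\lambda^2$. Then $V\ge E^2$,
and $V\le4K^2E^2$ if $z_i=x_i$ for all $i\in J_3$. One step of the exact iteration from
any state gives $V^+\le(1-1/(80K))V$.
\end{lemma}

Part (a) of Theorem~\ref{thm:fast} is immediate from this lemma, and parts (b) and (c)
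follow by perturbation. For Theorem~\ref{thm:lower}, we turn a convergence guarantee into
constraints on the stepsizes by the next lemma. Its second bound is an inequality of
Landau--Kolmogorov type.

\begin{lemma}\label{lem:accretive}
Let $G$ be a real $N\times N$ matrix with $G+G^\top\succeq0$. Suppose that
$\norm{G^j}\le C'B^j$ for all $j\ge1$, where $B>0$ and $C'\ge e^2$. Then
$\frac12(G+G^\top)\preceq\min\{N,45\log C'\}\,B\,I$.
\end{lemma}

\section{Conclusion}

Up to logarithmic factors, FedHybrid with the best constant stepsizes needs order
$\kappa$ rounds on the full class of smooth strongly convex problems. On quadratic
problems, and near the solution, it needs order $\sqrt\kappa+\kappa|J_1|/n$. The second
rate accounts for the benefit of Newton-type clients observed in \cite{NW21}.
FedHybrid+ makes this benefit global and, with momentum, has the optimal order for every
mix of clients.

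Some questions remain. Our lower bounds concern constant stepsizes and equal local
constants, and we do not know whether the logarithms in Theorem~\ref{thm:lower} are
necessary. The neighborhood in Theorem~\ref{thm:fast}(b) and the number of failed
residual tests depend on the continuity of the Hessians. It would also be useful to
extend Theorem~\ref{thm:fast} to general graphs and partial participation, and to
evaluate FedHybrid+ numerically, which we have not done.

\appendix
\section{Proof of Lemmas}

\subsection{Proof of Lemmas \ref{lem:dual} and \ref{lem:track}}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The point $x^*(\lambda)$ solves $\nabla f(x)+\mu Mx=M\lambda$. By the implicit function
theorem its Jacobian is $(H+\mu M)^{-1}M$, where $H=\nabla^2f(x^*(\lambda))$. Since
$\nabla_xL$ vanishes at $x^*(\lambda)$, the chain rule gives the formula for $\nabla g$,
and then
\[
-\nabla^2g=M(H+\mu M)^{-1}M+Z/\mu .
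\]
From $H\succeq mI$ we get
$-\nabla^2g\preceq M(mI+\mu M)^{-1}M+Z/\mu\preceq(M+Z)/\mu$. From
$H+\mu M\preceq(\ell+\mu)I$ we get
$-\nabla^2g\succeq M^2/(\ell+\mu)+Z/\mu\succeq I/(\ell+\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Let $e=x-x^*(\lambda)$, so that $r-\nabla g(\lambda)=-Me$. Since
$v=\nabla f(x)-\nabla f(x^*(\lambda))+\mu Me$, we have
$\ip ve\ge m\norm e^2+\mu e^\top Me$. In particular $\norm e\le\norm v/m$. Using
$M^2\preceq M\preceq I$, we obtain
$(m+\mu)\norm{Me}^2\le\ip ve\le\norm v^2/m$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:net}}

\begin{proof}
Let $L_0=L-f=\ip\lambda r+\frac\mu2\norm r^2$. By Young's inequality,
$-\frac1{2\mu}\norm\lambda^2\le L_0\le\frac1{2\mu}\norm\lambda^2+\mu\norm r^2$. The
bounds on $\cN$ follow because $\norm\lambda_{Q^{-1}}^2\ge4\norm\lambda^2/\mu$.

By \eqref{eq:ryv}, $Zy=0$, so $\ip yr=-\ip yx$. Substituting $\lambda=y-\mu r$ gives
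\[
\tfrac12\norm{\lambda^+}_{Q^{-1}}^2-\tfrac12\norm\lambda_{Q^{-1}}^2
=\ip\lambda r+\tfrac12\norm r_Q^2\le-\ip yx-\tfrac78\mu\norm r^2 .
\]
In $x$, the function $L_0$ has gradient $-y$ and Hessian $\mu M$. In $\lambda$ it is
concave, with gradient $r-M\delta$ at $(x^+,\lambda)$. Hence
\begin{align*}
L_0(x^+,\lambda)-L_0(x,\lambda)&\le-\ip y\delta+\tfrac\mu2\norm\delta^2,\\
L_0(x^+,\lambda^+)-L_0(x^+,\lambda)&\le\ip{r-M\delta}{Qr}
\le\tfrac\mu4\norm r^2+\tfrac\mu8\big(\norm\delta^2+\norm r^2\big).
\end{align*}
The sum of these three inequalities is the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:client}}

\begin{proof}
Fix a client, and drop the index $i$ except on $m_i$ and $\ell_i$.

\medskip
\noindent\textbf{Case $i\in J_1\cup J_2$.} Here
$\nabla^2f+\mu I\preceq\nabla^2\phi\preceq\Lambda$ and
$\nabla\phi(x^+)-\nabla\phi(x)=-v/2$. Let
$s=\ip{\nabla f(x)}x=\cB_f(x,0)+\cB_f(0,x)$. By strong convexity and \eqref{eq:coco},
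\[
s\ge m\norm x^2,\qquad s\ge f(x)\ge0,\qquad s\ge\norm{\nabla f(x)}^2_{\Lambda^{-1}} .
\]
The definition of the Bregman divergence gives
\begin{align*}
\cB_\phi(0,x^+)-\cB_\phi(0,x)&=\ip{\nabla\phi(x^+)-\nabla\phi(x)}{x^+}-\cB_\phi(x^+,x),\\
f(x^+)-f(x)&=\ip{\nabla f(x)}{x^+}-s+\cB_f(x^+,x).
\end{align*}
Since $y=\nabla f(x)-v$, it follows that
\[
S^+-S=\ip y{x^+}-s-2\cB_\phi(x^+,x)+\cB_f(x^+,x).
\]
At the pair $(x^+,x)$ we have $\cB_\phi-\cB_f\ge\frac\mu2\norm\delta^2$ and
$\frac14\cB_\phi\ge\frac\mu8\norm\delta^2$. By \eqref{eq:coco}, also
$\frac34\cB_\phi\ge\frac3{32}\norm v^2_{\Lambda^{-1}}$. So the first inequality of the
lemma holds with
\[
R=s+\tfrac3{32}\norm v^2_{\Lambda^{-1}} .
\]
By the Cauchy--Schwarz inequality,
$\norm y^2_{\Lambda^{-1}}\le(\sqrt s+\norm v_{\Lambda^{-1}})^2\le(1+\frac{32}3)R$.
Finally, $S=2s-f(x)+\mu\norm x^2$ for $i\in J_2$, and $S=f(x)+(\ell_i+\mu)\norm x^2$ for
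$i\in J_1$. The bounds on $S$ follow from $0\le f(x)\le s\le R$,
$\mu\norm x^2\le(\mu/m)R$ and $2+\mu/m\le2K$.

\medskip
\noindent\textbf{Case $i\in J_3$.} The function $h$ is convex and $\ell_i$-smooth, with
minimum $h(0)=0$. The update reads
\[
y=\nabla h(w)+m_ix+\nu\delta,\qquad z^+-w=\tau\delta=(1-\tau)(z-w)+\tau(x^+-w).
\]
Smoothness, the inequality $\ell_i\tau\le\mu$, and convexity give
\begin{align*}
h(z^+)&\le h(w)+\ip{\nabla h(w)}{z^+-w}+\tfrac{\tau\mu}2\norm\delta^2\\
&\le(1-\tau)h(z)+\tau\big(\ip{\nabla h(w)}{x^+}-\cB_h(0,w)\big)
+\tfrac{\tau\mu}2\norm\delta^2 .
\end{align*}
Expanding the squares gives
\[
\tfrac{\nu+m_i}2\big(\norm{x^+}^2-\norm x^2\big)
=\ip{\nu\delta+m_ix}{x^+}-m_i\norm x^2-\tfrac{\nu-m_i}2\norm\delta^2 .
\]
Divide the former by $\tau$ and add the latter. Since
$(\nu-m_i-\mu)/2=m_i+\mu\ge\frac58\mu+\frac\nu8$, the first inequality of the lemma holds
with
\[
R=m_i\norm x^2+h(z)+\cB_h(0,w)+\tfrac\nu8\norm\delta^2 .
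\]
Here $\Lambda=(\ell_i+\mu)I$, so
\[
\norm{m_ix}^2_{\Lambda^{-1}}\le m_i\norm x^2,\qquad
\norm{\nabla h(w)}^2_{\Lambda^{-1}}\le2\cB_h(0,w),\qquad
\norm{\nu\delta}^2_{\Lambda^{-1}}\le24\cdot\tfrac\nu8\norm\delta^2 .
\]
The Cauchy--Schwarz inequality yields $\norm y^2_{\Lambda^{-1}}\le(1+2+24)R$. Finally,
$S=(2m_i+\frac32\mu)\norm x^2+(1+\ell_i/\mu)h(z)$ lies between $\mu\norm x^2$ and $2KR$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:contract}}

\begin{proof}
The lower bounds in Lemmas~\ref{lem:net} and~\ref{lem:client} give $V\ge E^2$. For the
upper bound, recall that $\ell+\mu\le K\mu$ and $K\ge3$. For $i\in J_1\cup J_2$ we have
$S_i\le\frac32K\mu\norm{x_i}^2$. For $i\in J_3$ with $z_i=x_i$ we have
$S_i\le(2K+K^2/2)\mu\norm{x_i}^2$. Thus $\sum_iS_i\le2K^2E^2$. Moreover,
\begin{equation}\label{eq:r}
\mu\norm r^2=\mu\norm{Mx}^2+\mu^{-1}\norm{Z\lambda}^2\le E^2 ,
\end{equation}
so Lemma~\ref{lem:net} and \eqref{eq:Q} give $\cN\le(\frac52K+1)E^2\le K^2E^2$. Hence
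$V\le4K^2E^2$.

Now consider any state, and let $R=\sum_iR_i$ and $\cD=R+\frac\mu2\norm r^2$. Adding
Lemmas~\ref{lem:net} and~\ref{lem:client} gives $V^+\le V-\cD$. It remains to show that
$V\le80K\cD$.

Every block of $Zx$ has squared norm $\norm{Zx}^2/n$. Also $\norm{Zx}^2\le R/m$, and
$\norm{Mx}\le\norm r$ by \eqref{eq:r}. Therefore
\[
\sum_{i\in J_1}\ell_i\norm{x_i}^2
\le\frac{2\norm{Zx}^2}n\sum_{i\in J_1}\ell_i+2\ell\norm{Mx}^2\le2KR+2\ell\norm r^2 .
\]
With Lemma~\ref{lem:client} this gives
$\sum_iS_i+\mu\norm r^2\le4KR+(2\ell+\mu)\norm r^2\le4K\cD$. Next, $\lambda=y-\mu r$ and
\eqref{eq:Q} imply
\[
\norm\lambda^2_{Q^{-1}}\le4K\norm\lambda^2_{\Lambda^{-1}}
\le4K\big(\sqrt{27R}+\sqrt\mu\norm r\big)^2\le4K(27+2)\cD .
\]
By the upper bound on $\cN$, we conclude that
$V\le(4+\frac58\cdot116)K\cD\le80K\cD$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:accretive}}

\begin{proof}
The spectral radius of $G$ is at most $B$. Hence the positive semidefinite matrix
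$\frac12(G+G^\top)$ has trace at most $NB$, which gives the first bound.

For the second, let $j=\lceil\log C'\rceil$, so that $2\le j\le\frac32\log C'$ and
$\norm{G^j}\le(eB)^j$. Put $t_0=j/(e^2B)$. For a unit vector $u$, consider the polynomial
$p(t)=\sum_{i=0}^{j-1}(-t)^iu^\top G^iu/i!$. Since $G+G^\top\succeq0$, we have
$\norm{e^{-tG}}\le1$ for $t\ge0$. Taylor's theorem and $j!\ge(j/e)^j$ then give
\[
|p(t)|\le|u^\top e^{-tG}u|+t^j\norm{G^j}/j!\le2\qquad\text{for }0\le t\le t_0 .
\]
Markov's inequality \cite{BE} states that a real polynomial of degree at most $j$
satisfies $\max_{[0,t_0]}|p'|\le(2j^2/t_0)\max_{[0,t_0]}|p|$. Thus
$u^\top Gu=-p'(0)\le4e^2jB\le45B\log C'$.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:global} and Corollary \ref{cor:dish}}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Drop the index $k$ and write $\gamma=\nabla g(\lambda)$. By \eqref{eq:steps}, the step
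$\delta=-Pv$ satisfies $\norm\delta^2\le\norm v_P^2/(2(\ell+\mu))$, and
$\norm{Qr}^2\le\frac\mu2\norm r_Q^2$. Smoothness in $x$, concavity in $\lambda$ and
Young's inequality give
\begin{align*}
L(x^+,\lambda^+)-L(x,\lambda)
&\le-\norm v_P^2+\tfrac{\ell+\mu}2\norm\delta^2+\ip{r-M\delta}{Qr}\\
&\le-\norm v_P^2+\big(\tfrac{\ell+\mu}2+\tfrac\mu6\big)\norm\delta^2
+\norm r_Q^2+\tfrac3{2\mu}\norm{Qr}^2
\le-\tfrac23\norm v_P^2+\tfrac74\norm r_Q^2 .
\end{align*}
By Lemma~\ref{lem:dual},
\[
g(\lambda^+)-g(\lambda)\ge\ip\gamma{Qr}-\tfrac1{2\mu}\norm{Qr}^2
\ge\tfrac12\norm\gamma_Q^2+\tfrac14\norm r_Q^2-\tfrac12\norm{r-\gamma}_Q^2 .
\]
Since $\Delta=13g(\lambda^*)-14g(\lambda)+L(x,\lambda)$, we obtain
\[
\Delta^+-\Delta\le-\tfrac23\norm v_P^2-7\norm\gamma_Q^2+7\norm{r-\gamma}_Q^2
\le-\tfrac13\underline\alpha\norm v^2-7\underline\beta\norm\gamma^2 .
\]
The last step uses $7\norm{r-\gamma}_Q^2\le\frac13\underline\alpha\norm v^2$, which
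follows from Lemma~\ref{lem:track} and \eqref{eq:steps}. Strong convexity gives
$\norm v^2\ge2m\Delta_x$, and Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:PL}
\norm\gamma^2\ge2\Delta_\lambda/(\ell+\mu).
\end{equation}
Hence $\Delta^+\le(1-\rho)\Delta$. For the stated parameters,
$\ell I\preceq D_i^k\preceq2\ell I$ when $i\in J_2$. So \eqref{eq:steps} holds with
$\underline\alpha=1/(8\ell)$ and $\underline\beta=m/336$, and $\rho=1/(672\kappa)$.
\end{proof}

To compare with Theorem~\ref{thm:lower}, note that $2\Delta_\lambda$ lies between
$(\ell+\mu)^{-1}$ and $\mu^{-1}$ times $\norm{\lambda-\lambda^*}^2$, and that $2\Delta_x$
lies between $m$ and $\ell+\mu$ times $\norm{x-x^*(\lambda)}^2$. Also
$\norm{x^*(\lambda)-x^*}\le\norm{\lambda-\lambda^*}/m$, by the Jacobian formula in the
proof of Lemma~\ref{lem:dual}. For $\mu=\ell$, Theorem~\ref{thm:global} therefore gives
$E_k\le C(1-\rho/2)^kE_0$ with $C$ polynomial in $\kappa$.

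\begin{proof}[Proof of Corollary \ref{cor:dish}]
Apart from \eqref{eq:PL}, the preceding proof and the parts of
Lemmas~\ref{lem:dual} and~\ref{lem:track} that it uses need only the last expression in
\eqref{eq:L}, with $M,Z\succeq0$ and $M+Z\preceq I$. The Lagrangian of DISH has this form
with $M=W/2$, $Z=0$, penalty $2\mu$ and multiplier $-2\lambda$. In these variables the
dual scaling matrix is $4Q^k$, and the hypotheses become \eqref{eq:steps} with
$4\underline\beta$ in place of $\underline\beta$. Inequality \eqref{eq:PL} holds with
$p/4$ in place of $1/(\ell+\mu)$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fast}}

\begin{proof}
By Lemma~\ref{lem:contract}, the exact iteration contracts $\sqrt V$ by the factor
$1-1/(160K)$. The same lemma gives $E_k\le\sqrt{V^k}$ and $\sqrt{V^0}\le2KE_0$. So
\eqref{eq:rate} follows once we show that each actual step contracts such a function
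$\sqrt V$ by the factor $1-1/(200K)$.

\medskip
\noindent\textbf{Part (a).} Choose $\Lambda_i=\nabla^2f_i+\mu I$ for $i\in J_2$. Then
FedHybrid with stepsizes \eqref{eq:fast} is the exact iteration with $J_3=\emptyset$.

\medskip
\noindent\textbf{Part (b).} We use the classical linearization argument of Ostrowski.
With $u=(x,\lambda)$, FedHybrid is the map $\Phi(u)=u+\Theta(u)F(u)$. Here $F=(-v,r)$ is
of class $C^1$ with $F(0)=0$, and the block diagonal matrix $\Theta(u)$ of primal and
dual scalings is continuous. Hence $\Phi(u)=Tu+o(\norm u)$, where $T=I+\Theta(0)F'(0)$.

The matrix $T$ is the FedHybrid map for the quadratic objectives
$\frac12\omega^\top\nabla^2f_i(0)\omega$, which satisfy Assumption~\ref{ass} with the
same constants. Let $V$ be the function of part (a) for these objectives. It is a
positive definite quadratic form, so $\sqrt V$ is a norm, and $T$ has operator norm at
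most $1-1/(160K)$ in it. On a sufficiently small ball of this norm, $\Phi$ therefore
reduces the norm by the factor $1-1/(200K)$. In particular, the iterates stay in that
ball.

\medskip
\noindent\textbf{Part (c).} Choose $\Lambda_i=(\ell_i+\mu)I$ for all $i$, so that
$Q=\frac\mu4I$. At every state, $\norm x\le\sqrt{V/\mu}$ and
$\norm\lambda\le\sqrt{\mu V}$. Hence
\[
\norm v\le(\ell+\mu)\norm x+\norm\lambda\le2K\sqrt{\mu V}.
\]
For $i\in J_2$ we have $\nabla_{x_i}V=2\nabla^2\phi_i(x_i)x_i+v_i$. So the gradient of
$V$ with respect to $(x_i)_{i\in J_2}$ has norm at most $4K\sqrt{\mu V}$. Differentiating
$\sqrt{V+c}$ and letting $c\downarrow0$ shows that $\sqrt V$ is $2K\sqrt\mu$-Lipschitz in
these variables.

A step of FedHybrid+ differs from the exact step out of the same state only in
$(x_i)_{i\in J_2}$. Each $\res_i^k$ is $\mu$-strongly monotone, so the residual test
bounds the norm of the difference by $\eta\norm{v^k}/\mu\le2K\eta\sqrt{V^k/\mu}$. Since
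$\eta=(15K)^{-3}$,
\[
\sqrt{V^{k+1}}\le\Big(1-\frac1{160K}+4K^2\eta\Big)\sqrt{V^k}
\le\Big(1-\frac1{200K}\Big)\sqrt{V^k}.
\]
This proves \eqref{eq:rate}, and in particular $x^k\to0$ and $v^k\to0$.

Finally, the trial step $s=-\frac12(\nabla^2f_i(x_i^k)+\mu I)^{-1}v_i^k$ satisfies
$\norm s\le\norm{v_i^k}/(2\mu)$ and
\[
\res_i^k(x_i^k+s)=\int_0^1\big(\nabla^2f_i(x_i^k+ts)-\nabla^2f_i(x_i^k)\big)s\,dt .
\]
By continuity of $\nabla^2f_i$ at $0$, the matrix in the integrand has norm at most
$2\mu\eta$ for all $t\in[0,1]$ once $k$ is large. From then on the trial step passes the
test.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
In this proof write $K=K_\theta\ge3$. We may assume $1/\rho\le K$, since otherwise there
is nothing to prove.

\medskip
\noindent\textbf{Reduction to a linear recursion.} Group the clients by their triples.
If a group has more than $2n/3$ members, split it as evenly as possible into two. There
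are now at most $n_0+1$ groups, and group $c$ contains a fraction $\pi_c\le2/3$ of the
clients. We consider only vectors that are constant on each group, written in the
orthonormal basis of normalized group indicators. In this basis
$Z=(\sqrt{\pi_c\pi_{c'}})_{c,c'}$, and $M_{cc}=1-\pi_c\ge1/3$.

Put $u=(\sqrt\mu\,x,\lambda/\sqrt\mu)$. Suppose that, at the current iterates, every
$f_i$ has first derivative $\sigma x_i$ and second derivative $\sigma'$, where
$\sigma,\sigma'\in[m,\ell]$. With $t=\sigma/\mu$, the update \eqref{eq:fh} is $u^+=Tu$,
where $T=I-\Theta A$ and
\[
\Theta=\diag\{(p_c)_c,(q_c)_c\},\qquad
A=\begin{pmatrix}tI+M&-M\\ M&Z\end{pmatrix},\qquad
A^{-1}=\begin{pmatrix}Z/t&M\\-M&I+tM\end{pmatrix}.
\]
Here $(p_c,q_c)=(\mu a_c,b_c/\mu)$ for a gradient-type group, and
$(p_c,q_c)=(\mu a_c/(\sigma'+\mu),\,b_c(\sigma'+\mu)/\mu)$ for a Newton-type group. We
write $p_c(\sigma')$ when the dependence on $\sigma'$ matters.

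Call $(\sigma,\sigma')$ \emph{admissible} if $\norm{T^k}\le C(1-\rho)^k$ for all $k$.
Taking $f_i(\omega)=\sigma\omega^2/2$ shows that $(m,m)$ and $(\ell,\ell)$ are admissible
in both cases of the theorem.

\medskip
\noindent\textbf{Constraints from an admissible pair.} The binomial formula and the
binomial series give $\norm{(I-T)^j}\le C2^j$ and $\norm{(I-T)^{-j}}\le C\rho^{-j}$.
Restricting to the ranges of $Z$ and $M$ shows that $\norm A$ and $\norm{A^{-1}}$ are at
most $\max\{t+2,1/t\}\le2K$. Since $\Theta=(I-T)A^{-1}$, we get
$\norm\Theta\norm{\Theta^{-1}}\le8C^2K^2/\rho\le8C^2K^3$. The matrix
$G=\Theta^{1/2}A\Theta^{1/2}=\Theta^{-1/2}(I-T)\Theta^{1/2}$ therefore satisfies
\[
\norm{G^j}\le(2CK)^2\,2^j,\qquad\norm{G^{-j}}\le(2CK)^2\rho^{-j}.
\]
The symmetric parts of $G$ and $G^{-1}$ are positive semidefinite, and their size is at
most $2n_0+2$. Lemma~\ref{lem:accretive} yields
\[
\Theta^{1/2}\diag\{tI+M,Z\}\Theta^{1/2}\preceq2\Gamma I,\qquad
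\Theta^{-1/2}\diag\{Z/t,I+tM\}\Theta^{-1/2}\preceq(\Gamma/\rho)I .
\]
Take the diagonal entries of the two blocks containing $M$, and the traces of the two
rank-one blocks. For every group $c$ this gives
\begin{equation}\label{eq:four}
\frac1{p_c}\ge\frac{1+t}{6\Gamma},\qquad
\sum_{c'}\pi_{c'}q_{c'}\le2\Gamma,\qquad
\frac1t\sum_{c'}\frac{\pi_{c'}}{p_{c'}}\le\frac\Gamma\rho,\qquad
\frac{1+t}{3q_c}\le\frac\Gamma\rho .
\end{equation}

\noindent\textbf{Part (a).} For the pair $(\ell,\ell)$, the second inequality in
\eqref{eq:four} gives a group with $q_c\le2\Gamma$. The fourth then gives
\begin{equation}\label{eq:half}
1+\ell/\mu\le6\Gamma^2/\rho .
\end{equation}
By the first inequality, $1/p_c(m)\ge1/(6\Gamma)$ for every group. For a gradient-type
group we have the stronger bound $1/p_c(m)=1/p_c(\ell)\ge(1+\ell/\mu)/(6\Gamma)$. The
third inequality for the pair $(m,m)$ now gives $\mu/m+\theta\kappa\le6\Gamma^2/\rho$.
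Adding \eqref{eq:half}, we obtain $K\le12\Gamma^2/\rho$.

\medskip
\noindent\textbf{Part (b).} Let $\sigma=(m+\ell)/2$. We claim that $(\sigma,m)$ is
admissible. Fix $u^0$ and $k$, and run the linear recursion for this pair for $k$ steps.
Let $X\subset\RR$ be the finite set consisting of $0$ and all the resulting values
$x_i^j$ with $j\le k$. Choose $\zeta>0$ so that the intervals $[\xi-\zeta,\xi+\zeta]$,
$\xi\in X$, are disjoint.

Let $\psi(s)=s(1-s^2)^2$ for $|s|\le1$ and $\psi(s)=0$ otherwise. Then $\psi$ is of class
$C^1$, with $\psi(0)=0$, $\psi'(0)=1$ and $|\psi'|\le1$. Give every client an objective
with derivative
\[
f_i'(\omega)=\sigma\omega-\frac{\ell-m}2\sum_{\xi\in X}\zeta\,
\psi\Big(\frac{\omega-\xi}\zeta\Big).
\]
This objective is of class $C^2$ with $m\le f_i''\le\ell$. It satisfies
$f_i'(\xi)=\sigma\xi$ and $f_i''(\xi)=m$ for all $\xi\in X$. So the saddle point is the
origin, and by induction the first $k$ steps of FedHybrid agree with the linear
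recursion. The hypothesis gives $\norm{T^ku^0}\le C(1-\rho)^k\norm{u^0}$. Since $u^0$
and $k$ were arbitrary, the claim follows.

For this pair, the first inequality in \eqref{eq:four} gives
$1/p_c(m)\ge(1+\ell/(2\mu))/(6\Gamma)$ for every group, of either type. The third
inequality for $(m,m)$ then gives $\mu/m+\kappa/2\le6\Gamma^2/\rho$. Inequality
\eqref{eq:half} holds as before, and together they yield $K\le18\Gamma^2/\rho$.
\end{proof}

\end{document}
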